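# Limits of Transfer Learning for Reduced Rank Time Series with a Shared Column Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Safikhani (2025) studied transfer learning for vector autoregressions whose transition matrices are a common low-rank matrix plus similar sparse matrices. They asked whether the low-rank components could instead be required only to have similar column spaces. We determine the minimax risk for the sparse component under this weaker assumption, up to logarithmic factors. Consider series of dimension $p$ and length $n$, with $N$ observations in total and sparsity at least $r^2$. Unequal loadings on a common column space of dimension $r$ then cost $r^2p/(nN)$ in squared Frobenius norm. This is a factor $p$ below the cost previously obtained with identical low-rank components. It is attained even when the series are too short for their own low-rank components to be estimated. The matching lower bound hides an $r\times r$ block of coefficients behind group-specific rotations of weak factors. A second construction shows that departures from the common column space do not average out over polynomially many series, and that a common row space does not ensure consistency.

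## 1 INTRODUCTION

Vector autoregressive (VAR) models describe lead-lag relations in economic panels, brain recordings and video. In high dimensions, the matrix $B$ in $X_t=B'X_{t-1}+\epsilon_t$ is often written as $L+S$, where $L$ has rank $r$ and $S$ has $s$ nonzero entries (Basu et al., 2019). The column space of $L$ specifies the factors, that is, the combinations of past values that drive the whole system. Estimating $L$ takes about $rp$ observations, which one series rarely provides.

Building on Li et al. (2022), Ma and Safikhani (2025) therefore borrow from $K$ auxiliary series with $B_k=L+S_k$ and $\|S_k-S_0\|_1\le h$. They estimate $L$, subtract it, and transfer the sparse part. When all series are informative and have length $n$, and $N=(K+1)n$, their Theorem 2 states that

$$\|\widehat S-S_0\|_F^2\lesssim h\sqrt{\frac{\log p}{n}}\wedge h^2+(1\vee h^4)\frac{s\log p}{N}+\frac{(rp+s\log p)^2}{nN},\tag{1}$$

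under conditions that include $rp=o(n)$. They leave open the case of different low-rank components, and suggest comparing column spaces as in Tian et al. (2023).

Later work has not settled this question. Chen and Zhu (2026) and Fan et al. (2026) keep a common low-rank matrix. Xu and Michailidis (2025) allow diagonal rescalings of it, which preserve the column space. They do not transfer the sparse part, and their analysis needs $n\gtrsim p$ and gives an error containing $p/n$. Cai et al. (2026) find sharp rates for a shared subspace in multitask learning. Here the subspace is a nuisance, and its factors may be too weak to be learned. Weak factors are known to bias panel regressions (Zhu, 2019), and the closest method to ours is the debiasing of Armstrong et al. (2022) for panels with strictly exogenous regressors.

This paper treats $B_k=L_k+S_k$, where the columns of each $L_k$ lie within total distance $\eta$ of one unknown subspace and $\|L_k\|_\infty\le\theta$. In the regime of Corollary 1, the minimax risk for $S_0$ is

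$$\frac{s\log p}{N}+\frac{r^2p}{nN}+h^2+\eta^2+s\theta^2,\tag{2}$$

up to a logarithmic factor in the second term. The contributions are: (1) an estimator attaining (2), which lowers the last term of (1) by a factor $p$ in a larger model; (2) a lower bound showing that $r^2p/(nN)$ cannot be improved; (3) an example showing that $h^2$ and $\eta^2$ are also necessary.

Three difficulties arise. (a) The matrices $L_k$ cannot be estimated when $n\ll p$, so they cannot be subtracted. (b) There are two sets of nuisance parameters, the loadings and the subspace, with natural errors $r/n$ and $rp/N$ in one equation. Reaching (2) requires the product of these errors in place of their squared sum. (c) Because the regressors are lagged responses, the weights must be predictable.

Section 2 sets up the model, Section 3 gives the estimator and the bounds, and Section 4 lists what remains open. All proofs are in the Appendix.

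**Notation.** The operator, Frobenius, entrywise $\ell_1$ and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The number of nonzero entries is $\|\cdot\|_0$. A prime denotes transposition, and $\langle A,B\rangle=\mathrm{tr}(A'B)$. We put $G=K+1$, $N=Gn$ and $\ell=\log(Np)$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on the number $\kappa$ introduced below.

## 2 MODEL FORMULATION

For $k=0,\dots,K$ we observe $X^{(k)}_0,\dots,X^{(k)}_n$ from independent stationary processes

$$X_t^{(k)}=B_k'X_{t-1}^{(k)}+\epsilon_t^{(k)},\qquad B_k=L_k+S_k,$$

with innovations $\epsilon^{(k)}_t\sim N(0,\Sigma_k)$ independent of the past. Group $0$ is the target, and $\Gamma_k=\mathrm{Cov}(X_t^{(k)})$. Fix $\kappa\ge2$, integers $s,r\ge1$, and numbers $h,\eta\ge0$ and $\theta\in[0,1]$. The parameter space $\Theta$ is defined by the following requirements for every $k$:

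- $\kappa^{-1}I\preceq\Sigma_k\preceq\Gamma_k\preceq\kappa I$;
- $\|S_k\|_0\le s$ and $\|S_k-S_0\|_1\le h$;
- $\mathrm{rank}(L_k)\le r$ and $\|L_k\|_\infty\le\theta$;
- $\|(I-UU')L_k\|_F\le\eta$ for one $p\times r$ matrix $U$ with $U'U=I$.

The first requirement follows from the spectral bounds used by Ma and Safikhani (2025), and the next two are theirs. The last replaces $L_0=\dots=L_K$. When $\eta=0$, the groups use the same factors $U'X_{t-1}$ with unrelated loadings. We study

$$\mathfrak R=\inf_{\widehat S}\sup_\Theta\ \mathbb E\|\widehat S-S_0\|_F^2.$$

Adding series whose sparse parts need not be close to $S_0$ changes none of our bounds. The estimator can ignore them, and the lower bounds can give them a fixed law. The following condition holds throughout.

**Assumption 1.** For a sufficiently large $C_0=C_0(\kappa)$, we have $n\wedge p\ge C_0(s+r)\ell^2$ and $N\ge C_0r^2p\ell^4$.

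Thus each series may be much shorter than $p$, provided that the pooled sample is longer.

## 3 ESTIMATION PROCEDURE AND THEORETICAL RESULT

The procedure tests a proposed sparse matrix in every sparse direction. Each test uses weights that remove two candidate low-rank structures at once. Comparison through pairs of candidates is in the spirit of Birgé (2006) and Goldenshluger and Lepski (2011).

Let $g=\lceil3\kappa^2\ell\rceil$ and $b=\lfloor n/(2g)\rfloor$. From each series keep the $b$ *blocks* of times $\{2ig,\dots,2ig+g\}$, $0\le i<b$. For $j=1,\dots,g$, *slice* $j$ collects the $j$-th transition of every block:

$$\mathcal Y_{k,j}=\mathcal X_{k,j}B_k+\mathcal E_{k,j}.$$

The $b\times p$ matrices $\mathcal X_{k,j}$ and $\mathcal Y_{k,j}$ have rows $X^{(k)}_{2ig+j-1}$ and $X^{(k)}_{2ig+j}$. The weights for a slice use only its own designs, which makes them predictable, as in Deshpande et al. (2023). We omit $j$ when working within one slice.

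Let $\mathcal D$ be a $1/p$-net, in Frobenius norm, of $\{\Delta:\|\Delta\|_0\le2s,\ \|\Delta\|_F=1\}$. It can be chosen inside this set with $|\mathcal D|\le(3p^3)^{2s}\le e^{6s\ell}$.

> **Algorithm 1: Transfer under a shared column space**
>
> **Input:** the $G$ series and $s,r,\kappa$. **Output:** $\widehat S$.
>
> **Step 1.** For each slice and each $\Delta\in\mathcal D$, compute the base weights of Section 3.1.
>
> **Step 2.** For each pair of labels $\alpha,\tilde\alpha$, compute the corrected weights $\widetilde W_{k,j}$ of Section 3.2.
>
> **Step 3.** Put
> $$T_{\Delta,\alpha,\tilde\alpha}(S)=\frac1{gG}\sum_{j,k}\langle\widetilde W_{k,j},\mathcal Y_{k,j}-\mathcal X_{k,j}S\rangle,\qquad\Psi(S)=\max_{\Delta\in\mathcal D}\min_\alpha\max_{\tilde\alpha}|T_{\Delta,\alpha,\tilde\alpha}(S)|.$$
> Return a minimizer of $\Psi$ over $\|S\|_0\le s$, $\|S\|_\infty\le\kappa+1$.

### 3.1 Step 1: Balancing the Designs

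Fix $\Delta\in\mathcal D$ and a complete basis of its right singular vectors, ordered by decreasing singular value. For $0\le\nu\le\log_2p$, let $Q_\nu$ contain the vectors with indices in $[2^\nu,2^{\nu+1})$, and put $\sigma_\nu=\|\Delta Q_\nu\|_2$. There are at most $2\ell$ such *pieces*, and monotonicity of the singular values gives

$$\sum_\nu2^\nu\sigma_\nu^2\le2.\tag{3}$$

For $b\times p$ weights $W_k$, define the imbalance $R_k=\mathcal X_k'W_k-\Delta$. With a large constant $C_1=C_1(\kappa)$, we require:

- **(A1) Size and slope:** $\|W_k\|_F^2\le C_1/b$ and $\langle W_k,\mathcal X_k\Delta\rangle\ge1/2$ for all $k$.
- **(A2) Spectral balance:** for all $\nu$,
$$\big\|[R_0Q_\nu,\dots,R_KQ_\nu]\big\|_2^2\le\Lambda_\nu^2:=C_1\sigma_\nu^2(p+G2^\nu)/b.$$

The base weights are the minimum norm solution of these convex constraints, or zero if there is none. As in Javanmard and Montanari (2014), the unknown $\Gamma_k^{-1}$ is used only to prove feasibility. Measuring imbalance in operator norm follows Armstrong et al. (2022).

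### 3.2 Step 2: Removing Two Candidate Low-rank Structures

On piece $\nu$ the nuisance $[UU'L_kQ_\nu]_k$ has rank at most $r$, with $p$ rows and at most $G2^\nu$ columns. We enumerate the smaller of its two factors and eliminate the larger by linear constraints. Call the piece *narrow* if $G2^\nu<p$, and *wide* otherwise.

Let $\zeta=(Np)^{-3}$. A *label* $\alpha$ consists of a $p\times r$ matrix $U^\alpha$ and, for each narrow $\nu$ and each $k$, a matrix $V^\alpha_{k,\nu}$ of the same size as $Q_\nu'L_k'U$. All entries lie in the grid $\zeta\mathbb Z\cap[-p,p]$, which has at most $e^{5\ell}$ points. For a pair of labels put

$$\mathcal W=\mathrm{col}[U^\alpha,U^{\tilde\alpha}],\qquad V_{k,\nu}=[V^\alpha_{k,\nu},V^{\tilde\alpha}_{k,\nu}].$$

For wide $\nu$, let $\mathcal M_\nu$ contain all families $(M_k)$, of the same size as $(L_kQ_\nu)$, whose columns lie in $\mathcal W$. For narrow $\nu$, let it contain all families $(AV_{k,\nu}')$ with $A\in\mathbb R^{p\times2r}$ and $\|A\|_F^2\le r$.

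Call group $k$ *regular* on a subspace if $\|\mathcal X_kw\|_2^2\ge b\|w\|_2^2/(16\kappa)$ for all $w$ in it. Put $d=640rp\ell/b$. Start from the set $\mathcal K$ of groups regular on $\mathcal W$. Repeatedly delete the smallest $k\in\mathcal K$ that violates, for some narrow $\nu$,

$$V_{k,\nu}'V_{k,\nu}\preceq\frac{F_\nu}{2d},\qquad F_\nu=\zeta^2I+\sum_{l\in\mathcal K}V_{l,\nu}'V_{l,\nu}.\tag{4}$$

This is a ridge version of the leverage pruning of Dunagan and Vempala (2004). For each $\nu$ we then seek corrections $(H_{k,\nu})_{k\in\mathcal K}$ with:

- **(B1) Size:** $\sum_{k\in\mathcal K}\|H_{k,\nu}\|_F^2\le64\kappa r\Lambda_\nu^2/b$.
- **(B2) Balance:** $\big|\sum_{k\in\mathcal K}\langle R_kQ_\nu-\mathcal X_k'H_{k,\nu},M_k\rangle\big|\le1/N$ for all $(M_k)\in\mathcal M_\nu$.

Again take the minimum norm solution, or zero if there is none. The corrected weights are

$$\widetilde W_k=\mathbf 1\{k\in\mathcal K\}\Big(W_k-\sum_\nu H_{k,\nu}Q_\nu'\Big).$$

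They are symmetric in $\alpha$ and $\tilde\alpha$. Propositions 1 and 2 in the Appendix show that all four conditions can be met with high probability.

### 3.3 Step 3: Estimating the Sparse Component

**Theorem 1.** *The output of Algorithm 1 satisfies*

$$\sup_\Theta\mathbb E\|\widehat S-S_0\|_F^2\lesssim\frac{s\ell}{N}+\frac{r^2p\,\ell^5}{nN}+h^2+\eta^2+s\theta^2.$$

**Remark 1.** The algorithm does not use $h$, $\eta$ or $\theta$, and the factors may be arbitrarily weak. On piece $\nu$, the squared size of a correction is proportional to $p+G2^\nu$, while the entropy of the relevant labels is proportional to $p\wedge G2^\nu$. Their product is at most $2pG2^\nu$. With (3), this yields the factor $pG/N^2=p/(nN)$.

**Remark 2.** By Proposition 4, the risk for $L_0$ stays bounded away from zero when $n\le p$ and $\theta\ge1/p$, however many series are available. Hence $S_0$ is recovered without recovering $L_0$. The same proposition gives the standard lower bounds $s\log p/N$ and $s\theta^2\wedge1$. The latter is the non-identifiability term of Agarwal et al. (2012). It is present even for identical $L_k$, although (1) does not display it.

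### 3.4 Lower Bound for Unequal Loadings

**Theorem 2.** *Let $r_*=r\wedge\lfloor\sqrt s\rfloor$. Even when $h=\eta=0$,*

$$\mathfrak R\gtrsim\frac{r_*^2\,p}{nN}\wedge\frac{r_*\,p^2\theta^4}{\ell^2}.$$

In the construction, $S_0$ contains a multiple of an unknown $r_*\times r_*$ orthogonal matrix. The low-rank part cancels its contribution to the corresponding autocovariances exactly, and each group rotates the common factors independently.

Cancellation of this kind appears in Cai and Guo (2017) and Bradic et al. (2022). For $r=1$, the order $\sqrt{pG}/N$ is the one that Robins et al. (2009) find for a bilinear functional of $pG$ free parameters. Here it persists although the nuisance has only about $p+G$ parameters. The rotations produce the quadratic dependence on the rank.

### 3.5 Lower Bound for Imperfect Sharing

**Theorem 3.** *Let $J\ge1$ be an integer, $q=\lfloor(p-2)/J\rfloor\ge1$ and $m=n+2$. If $Gm(6m/q)^J\le1/8$, then*

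$$\mathfrak R\gtrsim36^{-J}\min\{(h\vee\eta)^2,\ 1,\ q\theta^2\}.$$

*The bound in $\eta$ holds with identical one-entry matrices $S_k$ and rank-one matrices $L_k$ that have the same row space. The bound in $h$ holds with $\eta=0$.*

**Remark 3.** Suppose that $n$ is polynomially smaller than $p$ and $G$ is polynomial in $p$, so that $J$ can be constant. Taking $\eta=1$ and $\theta=p^{-1/2}$ shows that a common row space does not permit consistent estimation of even one shared coefficient. The bound in $h$ shows that the improvement from $h^2$ to $h\sqrt{\log p/n}$ in (1) is lost, because a factor may be active in the target alone.

Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that an unknown design covariance obstructs the estimation of functionals in a single dense regression. Theorem 3 rests on the same phenomenon. We use information percolation (Polyanskiy and Wu, 2018) to make it survive $G$ independent repetitions.

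**Corollary 1.** *Fix $\gamma\in(0,1)$. Suppose that $n\le p^{1-\gamma}$, $N\le p^{1/\gamma}$, $s\ge\gamma r^2$, $h\vee\eta\vee s\theta^2\le1$ and*

$$p\theta^2\ge h^2+\eta^2+\ell\sqrt{rp/(nN)}.$$

*For $p$ large enough, and with constants depending on $\kappa$ and $\gamma$,*

$$\frac{s\log p}N+\frac{r^2p}{nN}+h^2+\eta^2+s\theta^2\ \lesssim\ \mathfrak R\ \lesssim\ \frac{s\log p}N+\frac{r^2p\log^5p}{nN}+h^2+\eta^2+s\theta^2.$$

For example, take $h=\eta=0$, $\theta^2=\ell/N$ and $rG\le p$. Up to logarithms, the pooled rate $s\log p/N$ is then attainable exactly when $n\gtrsim r^2p/s$. With bounded $r$ and $s$, $n=p^{1/2}$ and $G=p^{3/4}$, the minimax risk is $p^{-3/4}$ up to logarithms, whereas the pooled rate is $p^{-5/4}$.

## 4 DISCUSSION

A common column space suffices for transferring the sparse component, and its price is $r^2p/(nN)$. The lower bounds of Theorems 2 and 3 use unequal low-rank components, so we do not claim them for the model with identical $L_k$. They also allow weak factors, and faster rates may hold when every factor is strong in many groups.

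Two gaps remain in the rate: the factor $\ell^5$, and the difference between $s$ and $r^2$ when $s\ll r^2$. Algorithm 1 is an exhaustive search whose purpose is to show that the lower bounds are attained. We do not know whether a polynomial time method has the same risk.

# Appendix

Section A records known facts. Sections B and C contain the lemmas and propositions, and Section D proves the main results.

## A Prior Knowledge

We use three standard Gaussian bounds (Davidson and Szarek, 2001; Vershynin, 2018).

**(F1)** Let $Z$ be a standard Gaussian $p_1\times p_2$ matrix. Each of the bounds $\|Z\|_2\le\sqrt{p_1}+\sqrt{p_2}+t$ and $\min_{\|v\|_2=1}\|Zv\|_2\ge\sqrt{p_1}-\sqrt{p_2}-t$ fails with probability at most $e^{-t^2/2}$.

**(F2)** Let $Z$ be a centered Gaussian $p_1\times p_2$ matrix with $\mathrm{Var}(u'Zv)\le\varsigma^2$ for all unit $u,v$. Then $(\mathbb E\|Z\|_2^\tau)^{1/\tau}\lesssim\varsigma\sqrt{p_1+p_2+\tau}$ for $\tau\ge1$.

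**(F3)** Let $\mathcal X$ have $b$ independent $N(0,\Gamma)$ rows with $\Gamma\preceq\kappa I$, and let $\|A\|_F,\|\tilde A\|_F\le\kappa$. By Bernstein's inequality, $b^{-1}\langle\mathcal XA,\mathcal X\tilde A\rangle$ is within $1/2$ of its mean except with probability $2e^{-cb}$.

The *contraction coefficient* of a channel is the least $\pi$ such that $I(V;\text{output})\le\pi I(V;\text{input})$ for every Markov chain $V\to\text{input}\to\text{output}$. For a binary symmetric channel with error probability $\delta$ it equals $(1-2\delta)^2$.

**(F4)** Put independent uniform signs on the vertices of a finite graph. Each edge carries a conditionally independent observation of the product of its two signs, through a channel with contraction coefficient $\pi_e$. For a vertex $v$ and a vertex set $\mathcal V$,

$$I(\text{sign at }v;\ \text{signs on }\mathcal V,\text{ all observations})\le\mathbb P(v\text{ is connected to }\mathcal V)\log2,$$

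where edges are kept independently with probabilities $\pi_e$. This follows from Theorem 2 of Polyanskiy and Wu (2018), which bounds the information conditional on the observations. A global sign flip shows that the observations alone are independent of the sign at $v$.

## B Useful Lemmas with Proofs

**Lemma 1.** *The joint law of the blocks is within total variation $1/(Np)$ of the product of their marginal laws. Also $\|S_0\|_\infty\le\kappa+1$.*

**Proof.** Stationarity gives $B_k'\Gamma_kB_k=\Gamma_k-\Sigma_k\preceq(1-\kappa^{-2})\Gamma_k$. Hence $\|B_k\|_2\le\kappa$, which gives the second claim. Iterating, $(B_k')^g\Gamma_kB_k^g\preceq\zeta\Gamma_k$. Therefore $\mathrm{Cov}(X^{(k)}_g\mid X^{(k)}_0)\succeq(1-\zeta)\Gamma_k$, and

$$I(X_0^{(k)};X_g^{(k)})\le-\tfrac p2\log(1-\zeta)\le p\zeta.$$

By the chain rule and the Markov property, the Kullback-Leibler divergence from the product law is at most $Gbp\zeta\le(Np)^{-2}$. Apply Pinsker's inequality. ∎

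Lemma 2 and Propositions 1 to 3 are stated under this product law. Each $\mathcal X_{k,j}$ then has independent $N(0,\Gamma_k)$ rows.

**Lemma 2.** *Let $A_{k,j}$ be functions of the designs of slice $j$, with $\sum_k\|A_{k,j}\|_F^2\le v$ for every $j$. With probability at least $1-2e^{-x}$,*

$$\Big|\frac1{gG}\sum_{j,k}\langle A_{k,j},\mathcal E_{k,j}\rangle\Big|^2\le\frac{2\kappa vx}{gG^2}\lesssim\frac{\ell\,b^2v\,x}{N^2}.$$

**Proof.** The designs of slices $1,\dots,j$ determine all earlier errors and are independent of the errors of slice $j$. Given these designs, the $j$-th summand is centered Gaussian with variance at most $\kappa v$. Multiply the conditional moment generating functions and use Chernoff's bound. The last inequality uses $gb\asymp n$ and $g\asymp\ell$. ∎

**Lemma 3.** *Let $(z,y)\in\mathbb R^p$ be centered Gaussian, with covariance eigenvalues in $[1/2,2]$ and $\mathbb E[y\mid z]=A'z$. There is a stationary VAR with*

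$$B=\begin{pmatrix}0&A\\0&0\end{pmatrix},\qquad\tfrac12I\preceq\Sigma\preceq\Gamma\preceq2I,$$

*for which $X_0,\dots,X_n$ is a fixed function of $m=n+2$ independent copies of $(z,y)$.*

**Proof.** For independent copies $(z_t,y_t)$, put $X_t=(z_t,y_{t-1})$. The innovation $(z_t,\ y_{t-1}-A'z_{t-1})$ is independent of the past. Moreover $\Sigma=\mathrm{diag}(\mathrm{Cov}(z),\mathrm{Cov}(y\mid z))$ and $\Gamma=\mathrm{diag}(\mathrm{Cov}(z),\mathrm{Cov}(y))$. Principal blocks and Schur complements inherit the eigenvalue bounds. ∎

**Lemma 4.** *Let $U$ be uniform among $q\times r$ matrices with orthonormal columns, and let $\tilde U$ be a fixed such matrix. For every $A$ and $0\le t<q/6$,*

$$\mathbb Ee^{\langle A,U\rangle}\le e^{3\|A\|_F^2/(2q)},\qquad\mathbb Ee^{t\|U'\tilde U\|_F^2}\le(1-6t/q)^{-r^2/2}.$$

**Proof.** A standard Gaussian $q\times r$ matrix factors as $Z=U(Z'Z)^{1/2}$ with independent factors. By rotation invariance, $\mathbb E[Z\mid U]=\mu U$, where $\mu$ is the mean of a uniformly chosen singular value $\varsigma$ of $Z$. We have $\mathbb E\varsigma^2=q$ and $\mathbb E\varsigma^4=q(q+r+1)\le3q^2$. Hölder's inequality gives $\mu^2\ge(\mathbb E\varsigma^2)^3/\mathbb E\varsigma^4\ge q/3$. Both integrands are convex in $U$, so Jensen's inequality allows us to replace $U$ by $Z/\mu$. The Gaussian integrals give the stated bounds. ∎

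## C Propositions with Their Proofs

Write $D_k=S_k-S_0+(I-UU')L_k$, so that $\|D_k\|_F\le h+\eta$. Assumption 1 gives $b\wedge p\ge cC_0(s+r)\ell$. All other constants, including $C_1$, are fixed before $C_0$.

**Proposition 1.** *With probability at least $1-1/(Np)$, the following hold in every slice.*

*(a) For all $k$ and $\Delta\in\mathcal D$, we have $\|\mathcal X_k\|_2^2\lesssim pb$, $\|\mathcal X_k\Delta\|_F^2\lesssim b$ and $\|\mathcal X_kD_k\|_F^2\lesssim b(h+\eta)^2$.*

*(b) On every subspace of dimension at most $2r$, fewer than $d$ groups are irregular.*

*(c) Conditions (A1) and (A2) are feasible for every $\Delta\in\mathcal D$.*

**Proof.** Parts (a) and (c) involve at most $e^{Cs\ell}$ events. It suffices to bound each failure probability by $2e^{-c(b\wedge p)}$. For (a), this follows from (F1) and (F3).

For (b), fix a $p\times2r$ matrix $A$ with orthonormal columns. Since $b\ge32r$, (F1) shows that the least singular value of $\mathcal X_kA$ is below $\frac12\sqrt{b/\kappa}$ with probability at most $e^{-b/32}$. The probability that this happens for at least $d$ groups is at most

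$$(Ge^{-b/32})^{\lceil d\rceil}\le e^{-db/64}=e^{-10rp\ell}.$$

Take a union bound over the slices and over a $1/p$-net of such $A$ in operator norm. The net has at most $(3p)^{2rp}\le e^{2rp\ell}$ points. By (a), passing to the net changes a singular value by at most $C\sqrt{b/p}\le\frac14\sqrt{b/\kappa}$. This proves (b).

For (c), try $W_k=\mathcal X_k\Gamma_k^{-1}\Delta/b$. Then $\mathbb E\langle W_k,\mathcal X_k\Delta\rangle=1$ and $\mathbb E\,b\|W_k\|_F^2\le\kappa$, so (F3) gives (A1). Write $\mathcal X_k=Z_k\Gamma_k^{1/2}$ with $Z_k$ standard Gaussian. Then

$$R_kQ_\nu=b^{-1}\Gamma_k^{1/2}(Z_k'Z_k-bI)\Gamma_k^{-1/2}\Delta Q_\nu.$$

We bound the $L^\tau$ norm of $\|[R_kQ_\nu]_k\|_2$ for $\tau=b\wedge p$. By Jensen's inequality, $bI$ may be replaced by $\tilde Z_k'\tilde Z_k$ for an independent copy $\tilde Z_k$. The matrices $Z_k^\pm=(Z_k\pm\tilde Z_k)/\sqrt2$ are independent and standard Gaussian, and

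$$Z_k'Z_k-\tilde Z_k'\tilde Z_k=(Z_k^+)'Z_k^-+(Z_k^-)'Z_k^+.$$

It therefore suffices to bound twice the $L^\tau$ norm of

$$b^{-1}\big\|[\Gamma_k^{1/2}(Z_k^+)'A_k]_k\big\|_2,\qquad A_k=Z_k^-\Gamma_k^{-1/2}\Delta Q_\nu.$$

Given the $A_k$, (F2) applies with $\varsigma^2=\kappa\max_k\|A_k\|_2^2$. Since $\mathrm{rank}(\Delta)\le2s\le b$ and $G^{1/\tau}\le e$, (F2) also bounds the $L^\tau$ norm of $\max_k\|A_k\|_2$ by $C\sigma_\nu\sqrt b$. The required $L^\tau$ norm is thus at most $C\sigma_\nu\sqrt{(p+G2^\nu)/b}$. For large $C_1$, Markov's inequality gives (A2) except with probability $e^{-\tau}$. ∎

**Proposition 2.** *On the event of Proposition 1, the following hold for every slice, every $\Delta\in\mathcal D$ and every pair of labels.*

*(a) At most $d_*=90r\ell^2d\le G/2$ groups lie outside $\mathcal K$.*

*(b) Conditions (B1) and (B2) are feasible.*

*(c) We have $\sum_k\|\widetilde W_k\|_F^2\lesssim G/b$. If $\|A-\Delta\|_F\le1/p$, then $G^{-1}\sum_k\langle\widetilde W_k,\mathcal X_kA\rangle\ge1/8$.*

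**Proof.** (a) Fewer than $d$ groups are excluded at the start. If $k$ violates (4) on piece $\nu$, then $F_\nu^{-1/2}V_{k,\nu}'V_{k,\nu}F_\nu^{-1/2}$ has eigenvalues in $[0,1)$, one of which exceeds $1/(2d)$. Deleting $k$ lowers $\log\det F_\nu$ by at least $1/(2d)$, and raises none of the other determinants.

The eigenvalues of $F_\nu$ always lie in $[(Np)^{-6},(Np)^5]$. Hence $\sum_\nu\log\det F_\nu$ can fall by at most $2\ell\cdot2r\cdot11\ell$, and there are at most $88r\ell^2d$ deletions. Finally, $d_*/G\lesssim r^2p\ell^4/N\le1/C_0$.

(b) Fix $\nu$, and let all sums run over $\mathcal K$. If the columns of all $M_k$ lie in one subspace of dimension at most $2r$, then (A2) and the duality of the operator and nuclear norms give

$$\phi(M)^2\le2r\Lambda_\nu^2\sum\|M_k\|_F^2,\qquad\phi(M):=\sum\langle R_kQ_\nu,M_k\rangle.\tag{5}$$

For wide $\nu$, regularity on $\mathcal W$ gives $\sum\|M_k\|_F^2\le(16\kappa/b)\sum\|\mathcal X_kM_k\|_F^2$ on $\mathcal M_\nu$. By the Riesz representation theorem, $\phi(M)=\sum\langle H_{k,\nu},\mathcal X_kM_k\rangle$ for some $(H_{k,\nu})$ satisfying (B1). The left side of (B2) is then zero.

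For narrow $\nu$, take any $A\in\mathbb R^{p\times2r}$ and put $M_k=AV_{k,\nu}'$. Let

$$t=\mathrm{tr}(AF_\nu A')=\zeta^2\|A\|_F^2+\sum\|M_k\|_F^2.$$

By (4), each $\|M_k\|_F^2$ is at most $t/(2d)$. Fewer than $d$ groups are irregular on $\mathrm{col}(A)$, so together they contribute at most $t/2$. Consequently

$$\sum\|M_k\|_F^2\le t\le2\Big\{\zeta^2\|A\|_F^2+\frac{16\kappa}b\sum\|\mathcal X_kM_k\|_F^2\Big\}.$$

Insert this into (5) and apply the Riesz theorem to the quadratic form in braces. It yields $Z$ and $(H_{k,\nu})$ such that, for all $A$,

$$\phi(M)=\langle Z,A\rangle+\sum\langle H_{k,\nu},\mathcal X_kM_k\rangle,\qquad\frac{\|Z\|_F^2}{\zeta^2}+\frac b{16\kappa}\sum\|H_{k,\nu}\|_F^2\le4r\Lambda_\nu^2.$$

This gives (B1). For $\|A\|_F^2\le r$ we have $|\langle Z,A\rangle|\le2r\Lambda_\nu\zeta\le1/N$, because both $2r$ and $\Lambda_\nu$ are at most $\sqrt{Np}$. This gives (B2).

(c) The $Q_\nu$ are mutually orthogonal, so (B1) and (3) imply

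$$\sum_{k\in\mathcal K}\Big\|\sum_\nu H_{k,\nu}Q_\nu'\Big\|_F^2\lesssim\frac{r(p+G)}{b^2}\lesssim\frac G{C_0b}.$$

With (A1), this proves the first claim. By (A1) and (a), the retained base weights contribute at least $1/4$ to $G^{-1}\sum_k\langle\widetilde W_k,\mathcal X_k\Delta\rangle$. By Cauchy-Schwarz and Proposition 1(a), the corrections change this by at most $CC_0^{-1/2}$. Replacing $\Delta$ by $A$ changes it by at most $Cp^{-1/2}$. Each change is at most $1/16$ for large $C_0$. ∎

**Proposition 3.** *On the event of Proposition 1, apart from a set of probability at most $1/(Np)$, every $\Delta$ and every pair of labels satisfy*

$$\Big|\frac1{gG}\sum_{j,k}\langle\widetilde W_{k,j},\mathcal E_{k,j}\rangle\Big|^2\lesssim\frac{s\ell}N+\frac{r^2p\ell^5}{nN}.$$

**Proof.** Split $\widetilde W$ into the base weights, minus the base weights of the excluded groups, minus the corrections. We apply Lemma 2 with a union bound to each part.

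*Base weights.* These depend only on $\Delta$. Take $v=C_1G/b$ and $x=Cs\ell$. The bound is $Cs\ell/N$.

*Excluded groups.* Enumerate all deterministic sequences of $g$ excluded sets, each of size at most $d_*$. There are at most $2^{gG}$ sequences, and by Proposition 2(a) the realized one is among them. Take $v=C_1d_*/b$, so that $b^2v\lesssim r^2p\ell^3$, and take $x=C(s+G)\ell$. The bound is

$$C\,\frac{r^2p\ell^5(s+G)}{N^2}\lesssim\frac{s\ell}N+\frac{r^2p\ell^5}{nN}.$$

*Corrections.* Fix $\Delta$ and $\nu$. If $G\ge p$, all pieces are wide. The retained sets and corrections are then functions of the designs indexed by $(U^\alpha,U^{\tilde\alpha})$ alone.

If $G<p$, enumerate all $2^{gG}$ deterministic sequences of retained sets, and define corrections for each by the rule following (B2). These depend on the labels only through $(U^\alpha,U^{\tilde\alpha})$ for wide $\nu$, and only through $(V_{k,\nu})_k$ for narrow $\nu$.

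In both cases the realized corrections belong to a fixed list of at most $\exp\{Cr\ell(p\wedge G2^\nu)\}$ arrays. Lemma 2 applies to each of them with $b^2v\lesssim r\sigma_\nu^2(p+G2^\nu)$. Take $x=C\ell\{s+r(p\wedge G2^\nu)\}$. The squared contribution of piece $\nu$ is at most

$$C\,2^\nu\sigma_\nu^2\Big\{\frac{s\ell}N\cdot\frac{r\ell(p+G)}N+\frac{r^2p\ell^2}{nN}\Big\}.$$

Sum over the at most $2\ell$ pieces using Cauchy-Schwarz and (3). Since $r\ell^2(p+G)\lesssim N$, the result is at most $C\{s\ell/N+r^2p\ell^3/(nN)\}$. ∎

**Proposition 4.** *Even when $h=\eta=0$,*

$$\mathfrak R\gtrsim\frac{s\log p}N+(s\theta^2\wedge1),\qquad\inf_{\widehat L}\sup_\Theta\mathbb E\|\widehat L-L_0\|_F^2\gtrsim\frac pn\wedge1\wedge p^2\theta^2.$$

**Proof.** Use Lemma 3 with $y=A'z+e$, where $z$ and $e$ are independent standard Gaussian vectors of dimensions $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$. The lemma applies if $\|A\|_F\le1/4$. The Kullback-Leibler divergence per copy between $A$ and $\tilde A$ is $\|A-\tilde A\|_F^2/2$.

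First let $A$ be a common sparse component, as in Raskutti et al. (2011). Since $s\le p$, the sparse Varshamov-Gilbert bound gives $e^{cs\log p}$ supports of size $s$ at pairwise Hamming distance at least $s/2$. Use entries equal to a small multiple of $\sqrt{\log p/N}$. Fano's inequality gives the first term.

Next let $A$ have $s$ entries equal to $\theta\wedge1/(4\sqrt s)$, all in one column. Assigning $A$ to the sparse part or to the low-rank part of every group produces the same law. This gives the second term.

Finally let the auxiliary series be white noise, and give the target the low-rank part $A=uv'$. Here $u$ is a unit vector with equal entries, and $v$ has entries $\pm a$ with $a^2=c\min\{1/n,1/p,p\theta^2\}$. Changing one sign has divergence $2ma^2$. Assouad's lemma gives risk at least a constant times $pa^2$. ∎

## D Proof of Theorems

### D.1 Proof of Theorem 1

Work on the events of Propositions 1 and 3, and fix $\Delta\in\mathcal D$. Let $\alpha_0$ be the label obtained by rounding the entries of $U$ and of $Q_\nu'L_k'U$ toward zero. It lies in the grid because $\|L_k\|_F\le p$. Define

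$$M_{k,\nu}=\begin{cases}U^{\alpha_0}U'L_kQ_\nu,&\nu\text{ wide},\\U(V^{\alpha_0}_{k,\nu})',&\nu\text{ narrow},\end{cases}\qquad M_k=\sum_\nu M_{k,\nu}Q_\nu'.$$

Then $\|M_k-UU'L_k\|_F\le2\zeta p^2$. For every pair of labels containing $\alpha_0$, the family $(M_{k,\nu})_k$ belongs to $\mathcal M_\nu$. Decompose

$$B_k-S_0=M_k+D_k+(UU'L_k-M_k).\tag{6}$$

For $k\in\mathcal K$,

$$\langle\widetilde W_k,\mathcal X_kM_k\rangle=\langle\Delta,M_k\rangle+\sum_\nu\langle R_kQ_\nu-\mathcal X_k'H_{k,\nu},M_{k,\nu}\rangle.$$

Since $\|\Delta\|_1\le\sqrt{2s}$, we have $|\langle\Delta,M_k\rangle|\le\sqrt{2s}\,\theta+\eta+2\zeta p^2$. By (B2), the remaining terms sum over $k$ to at most $2\ell/N$ in absolute value.

For the last two terms of (6), use Cauchy-Schwarz with Propositions 1(a) and 2(c). Their contribution to $G^{-1}\sum_k\langle\widetilde W_k,\mathcal X_k(B_k-S_0)\rangle$ is at most $C(h+\eta+\zeta p^{5/2})$ in absolute value. Average over the slices and add the noise bound of Proposition 3. This gives $\max_{\tilde\alpha}|T_{\Delta,\alpha_0,\tilde\alpha}(S_0)|\le\delta$, where

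$$\delta^2=C\Big\{\frac{s\ell}N+\frac{r^2p\ell^5}{nN}+h^2+\eta^2+s\theta^2\Big\}.$$

As $\Delta$ was arbitrary and $S_0$ is feasible in Step 3, we get $\Psi(\widehat S)\le\Psi(S_0)\le\delta$.

Suppose $\widehat S\ne S_0$, and choose $\Delta\in\mathcal D$ within $1/p$ of $(\widehat S-S_0)/\|\widehat S-S_0\|_F$. Let $\hat\alpha$ attain the inner minimum in $\Psi(\widehat S)$ for this $\Delta$. By symmetry in the labels, the same function $T=T_{\Delta,\alpha_0,\hat\alpha}$ satisfies $|T(S_0)|\le\delta$ and $|T(\widehat S)|\le\delta$. Proposition 2(c) now gives

$$\tfrac18\|\widehat S-S_0\|_F\le T(S_0)-T(\widehat S)\le2\delta.$$

By Lemma 1, this fails with probability at most $3/(Np)$ under the original law. The loss never exceeds $Cs$, so the bound holds in expectation. ∎

### D.2 Proof of Theorem 2

Write $r$ for $r_*$. Put $q=p-2r\ge p/2$ and $m=n+2$, and define $a\ge0$ by

$$a^2=\sqrt{\frac{rq}{3000\,Gm^2}}\wedge\frac{q\theta^2}{72\,\ell}.$$

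Assumption 1 gives $a^2\le1/8$ and $r\le m$.

*The example.* Let $O,P_0,\dots,P_K$ be $r\times r$ orthogonal matrices, and let $U$ be $q\times r$ with orthonormal columns. In group $k$, take jointly Gaussian centered vectors $x,y\in\mathbb R^r$ and $w\in\mathbb R^q$. Each has identity covariance, and

$$\mathrm{Cov}(x,y)=0,\qquad\mathrm{Cov}(x,w)=aP_kU',\qquad\mathrm{Cov}(Oy,w)=-aP_kU'.$$

The joint covariance is $I+E_k$ with $\|E_k\|_2=\sqrt2a\le1/2$. Checking the covariances with $x$ and $w$ shows that

$$\mathbb E[y\mid x,w]=\frac{a^2O'x-aO'P_kU'w}{1-a^2}.$$

Apply Lemma 3 with $z=(x,w)$. The sparse component is the block $a^2O/(1-a^2)$. It is the same in all groups and has at most $r^2\le s$ nonzero entries. The low-rank component is the block $-aUP_k'O/(1-a^2)$, whose column space does not depend on $k$.

Draw $U,P_0,\dots,P_K$ independently and uniformly. Each $UP_k'O$ is then uniform. By Lemma 4, all their entries are at most $\sqrt{18\ell/q}$ in absolute value, except with probability $2Gqr\,e^{-3\ell}\le0.05$. Outside this exceptional event, $\|L_k\|_\infty\le\theta$ and the parameter belongs to $\Theta$.

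*Second moment.* Let $\mathbb P_O$ be the resulting mixture law of all $Gm$ copies, and let $\mathbb P_*$ be the standard Gaussian law. For densities $f_E$ of $N(0,I+E)$ with $\|E\|_2\le1/2$, a Gaussian integral gives

$$\int f_Ef_{\tilde E}/f_0=\det(I-E\tilde E)^{-1/2}.$$

In the coordinates $(x-Oy)/\sqrt2$, $(x+Oy)/\sqrt2$ and $w$, the only nonzero blocks of $E_k$ are $\sqrt2aP_kU'$ and its transpose. For an independent draw $(\tilde U,\tilde P_k)$, the integral therefore equals $\det(I-2a^2\tilde P_k'P_k\Omega)^{-1}$, where $\Omega=U'\tilde U$. Hence

$$\int\frac{(d\mathbb P_O)^2}{d\mathbb P_*}=\mathbb E_\Omega\big[\mathbb E_P\det(I-2a^2P\Omega)^{-m}\big]^G,$$

with $P$ uniform on the orthogonal group.

For $\|A\|_2\le1/2$, the logarithmic series gives $-\log\det(I-A)\le\mathrm{tr}A+\|A\|_F^2$. By Lemma 4 for square matrices, the inner expectation is at most

$$\exp\{(6m^2/r+4m)a^4\|\Omega\|_F^2\}\le\exp\{10m^2a^4\|\Omega\|_F^2/r\}.$$

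Now apply the second part of Lemma 4 with $t=10Gm^2a^4/r\le q/300$. We obtain

$$\int\frac{(d\mathbb P_O)^2}{d\mathbb P_*}\le(1-1/50)^{-r^2/2}\le e^{r^2/48}.\tag{7}$$

*Testing.* Let $\mathcal O$ be a maximal set of orthogonal matrices at pairwise squared Frobenius distance at least $r$. By Lemma 4, a uniform $P$ satisfies

$$\mathbb P(\|P-O\|_F^2<r)=\mathbb P(\langle P,O\rangle>r/2)\le e^{-r^2/24}.$$

These balls cover the group, so $|\mathcal O|\ge e^{r^2/24}$. In particular $|\mathcal O|\ge2$. For any decoder $\widehat O$, two applications of Cauchy-Schwarz and (7) give

$$\frac1{|\mathcal O|}\sum_{O\in\mathcal O}\mathbb P_O(\widehat O=O)\le\frac1{|\mathcal O|}\sum_{O\in\mathcal O}\sqrt{e^{r^2/48}\,\mathbb P_*(\widehat O=O)}\le\sqrt{\frac{e^{r^2/48}}{|\mathcal O|}}\le|\mathcal O|^{-1/4}<0.85.$$

Draw $O$ uniformly from $\mathcal O$, and decode an estimator $\widehat S$ by the nearest candidate. With probability at least $0.1$, the parameter belongs to $\Theta$ and decoding fails. On that event $\|\widehat S-S_0\|_F^2\ge ra^4/4$. Hence $\mathfrak R\ge ra^4/40$, which is the claim. ∎

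### D.3 Proof of Theorem 3

*The example.* Fix $\lambda\in[0,1]$ and a sign $\omega$. Draw $u_1,\dots,u_J$ independently and uniformly from $\{\pm q^{-1/2}\}^q$. With independent standard Gaussian scalars $f_0,\dots,f_J,e,\tilde e$ and vectors $\xi_j$, put

$$y=\lambda f_0+e,\qquad w_j=\tfrac12(f_{j-1}+f_j)u_j+\xi_j\quad(1\le j\le J),\qquad x=\tfrac12\omega f_J+\tfrac{\sqrt5}2\tilde e.$$

Any remaining coordinates are independent standard Gaussian regressors.

Given the $u_j$, the vector $(u_1'w_1,\dots,u_J'w_J,\omega x)$ has a tridiagonal covariance $\Upsilon$, with diagonal $3/2$ and off-diagonal $1/4$. Its covariance with $y$ is $\lambda e_1/2$, where $e_1$ is the first basis vector. The components of $w_j$ orthogonal to $u_j$ are independent of all these variables. For $\lambda\le1/2$, Gershgorin's theorem places the joint covariance eigenvalues in $[1/2,2]$, so Lemma 3 applies.

The regression coefficient of $y$ on this vector is $v=\lambda\Upsilon^{-1}e_1/2$. Since $\Upsilon\succeq I$ and, by Hadamard's inequality, $\det\Upsilon\le(3/2)^{J+1}$,

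$$\|v\|_2\le\frac\lambda2,\qquad|v_{J+1}|=\frac{\lambda\,4^{-J}}{2\det\Upsilon}\ge\frac\lambda3\,6^{-J}.$$

Let the sparse component be the single coefficient $\omega v_{J+1}$ of $x$. Let the low-rank component be the single column $(v_ju_j)_{j\le J}$. It has Frobenius norm at most $\lambda$ and entries at most $\lambda/\sqrt q$, and its row space is fixed.

*Information in one group.* Let $\omega$ be uniform. Observe $m$ copies indexed by $t$, all with the same $u_j$ and $\omega$. The data can be simulated from the following richer observations:

- all magnitudes $|f_{j,t}|$;
- the signs of $f_{0,t}$ and of $\omega f_{J,t}$;
- for every $j,t,i$, separate observations of $\frac12f_{j-1,t}u_{j,i}$ and $\frac12f_{j,t}u_{j,i}$, each with independent $N(0,1/2)$ noise.

Condition on the magnitudes. We are then in the setting of (F4), with vertices $\omega$, $\mathrm{sign}(f_{j,t})$ and $\mathrm{sign}(u_{j,i})$. The set $\mathcal V$ consists of the signs of the $f_{0,t}$.

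An edge between $f_{j,t}$ and a $u$-vertex is, after scaling, the channel $Y\sim N(\pm\mu,1)$ with $\mu^2=f_{j,t}^2/(2q)$. The magnitude $|Y|$ is independent of the input. Given $|Y|$, the sign of $Y$ is a binary symmetric channel with contraction coefficient $\tanh^2(\mu Y)$. With $Z\sim N(0,1)$, the coefficient of the edge is therefore at most

$$\mathbb E\tanh^2(\mu Y)=e^{-\mu^2/2}\,\mathbb E[\tanh(\mu Z)\sinh(\mu Z)]\le e^{-\mu^2/2}\,\mathbb E[\mu Z\sinh(\mu Z)]=\mu^2.$$

A connection from $\mathcal V$ to $\omega$ contains a self-avoiding path from some $f_{0,t}$ to some $f_{J,\tilde t}$. This path alternates between $f$-vertices and $u$-vertices, and it uses $i\ge J$ of the latter. An $f$-vertex is adjacent to at most $2q$ of the $u$-vertices, and a $u$-vertex has $2m$ neighbors. There are thus at most $m(4qm)^i$ such paths.

Each $f$-vertex lies on at most two edges of the path, and $\mathbb Ef^4=3$. Averaged over the magnitudes, the path is open with probability at most $3^i(2q)^{-2i}$. The hypothesis implies $6m\le q$, so

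$$I(\omega;\text{one group})\le m\sum_{i\ge J}(3m/q)^i\le m(6m/q)^J\le\frac1{8G}.\tag{8}$$

*Conclusion.* For the bound in $\eta$, use the example in every group, with a common $\omega$, independent directions and $\lambda=\min\{\eta,1/2,\sqrt q\,\theta\}$. The sparse components coincide and $\|L_k\|_F\le\eta$, so the parameter lies in $\Theta$ with $h=0$.

For the bound in $h$, use the example in the target only, with $\lambda=\min\{h,1/2,\sqrt q\,\theta\}$, and let the other groups be white noise. This parameter lies in $\Theta$ with $\eta=0$.

In both cases the groups are independent given $\omega$. By (8), the total information about $\omega$ is at most $1/8$. By Pinsker's inequality, the laws of the data under $\omega=\pm1$ are at total variation distance at most $1/2$. Every estimator thus gets the sign of the coefficient wrong with probability at least $1/4$, and

$$\mathfrak R\ge v_{J+1}^2/4\ge36^{-J-1}\lambda^2.\qquad∎$$

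### D.4 Proof of Corollary 1

Here $\ell\asymp\log p$, so the upper bound is Theorem 1. Proposition 4 supplies the terms $s\log p/N$ and $s\theta^2$. Since $r_*\asymp r$ and $p^2\theta^4/\ell^2\ge rp/(nN)$, Theorem 2 supplies $r^2p/(nN)$.

With $J=\lceil2/\gamma^2\rceil$ and $p$ large,

$$Gm(6m/q)^J\le3p^{1/\gamma}(36Jp^{-\gamma})^J\le1/8.$$

As $q\theta^2\gtrsim h^2+\eta^2$, Theorem 3 supplies $h^2+\eta^2$. The largest of these lower bounds is at least a constant times their sum. ∎
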